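\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\def\E{\mathop{\mathbb{E}}\nolimits}
\def\R{\mathbb{R}}
\def\Sop{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Inverse Waterfilling Structure of Causal Deadline Scheduling over a Class of Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet of $B$ nats is to be delivered within $T$ fading slots, at minimum expected energy, by a transmitter that learns each gain only when its slot begins. The heuristic schedulers of Lee and Jindal perform inverse waterfilling over the current gain and a list of fictitious future gains. We ask whether the optimal scheduler does the same. For i.i.d.\ gains $g$ with $\E[1/g]<\infty$ it does, for all $B$ and $T$, provided that $\omega\mapsto\E[\min(1/g,\omega)]$ is concave on log-log axes. The random future is then exactly equivalent to a deterministic parallel channel that does not depend on the backlog. The condition holds when $g$ or $\ln g$ has a log-concave density, and it is preserved by independent products. It is also necessary if the equivalence is to hold when the slot is followed by arbitrary non-fading slots. For continuous $g$, the equivalent channel consists of one atom, at the one-shot threshold, and a continuum of weaker gains. In addition, for every i.i.d.\ law with $\E[1/g]<\infty$, we prove the energy ranking of the two Lee--Jindal heuristics and give a closed-form rule that is at least as good as both.
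\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter that knows all channel gains up to its deadline minimizes energy by inverse waterfilling (IWF): it raises a common water level until the slots together carry the packet. A causal transmitter sees only the present gain. A natural shortcut is to substitute deterministic numbers for the unknown gains and waterfill as before. Such substitutions are usually approximations, since the best substitute can be expected to change with the amount of data left.

Lee and Jindal \cite{LJ09} observed that their schedulers for this problem are shortcuts of this kind. Their Table~I gives a list of fictitious gains for the equal-bit scheduler and for their Suboptimal I and II schedulers. It has no row for the optimal causal scheduler. In this paper we ask whether that row exists. Is there a deterministic channel, fixed by the fading law and the number of remaining slots, against which IWF is exactly optimal for every backlog and every current gain?

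\subsection{Prior Work}

Fu, Modiano and Tsitsiklis \cite{FMT} posed single-packet scheduling as a dynamic program. For the Shannon energy function, \cite{LJ09} solves the case $T=2$, where the solution is IWF over the current gain and $1/\E[1/g]$. The closest later work is \cite{LJ13}. It proves that the optimal rule is monotone in the backlog and the gain, and identifies three limits. Suboptimal II becomes optimal as $B\to\infty$ (for compactly supported fading), the one-shot policy as $B\to0$, and a modified ergodic waterfilling policy as $T\to\infty$ with $B/T$ fixed. Our structure theorem holds at every finite $B$ and $T$, and these three limits appear in it as features of a single deterministic channel.

Exact structure is known for other energy functions. With a monomial cost, homogeneity makes the future act as one deterministic slot \cite{LJmono}. With piecewise-linear costs, generalized base-stock policies are optimal \cite{SLW}. Replacing a random future by fixed numbers is also the theme of sequential assignment \cite{DLR}. To our knowledge, the question has not been considered for the Shannon cost with $T>2$.

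Our approach is to find a shape property of the marginal cost that the dynamic program preserves, as Carroll and Kimball \cite{CK} did for consumption problems. In the exponential case their property is log-convexity, which survives any averaging. Ours is log-concavity, which does not. The usual remedy is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}. Applied directly, it calls for $\ln(1/g)$ to have a log-concave survival function, which is the increasing generalized failure rate (IGFR) condition on $1/g$ \cite{Lariviere}. That condition is not sharp here, and it fails for Rician fading with a strong line of sight. We therefore prove a variant of Pr\'ekopa's theorem, following the variance method of Brascamp and Lieb \cite{BL}.

\subsection{Summary of Contribution}

The answer is governed by the function
\begin{equation}\label{eq:M}
M(\omega)=\E\left[\min\left(\frac1g,\omega\right)\right],
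\end{equation}
whose iterates give the one-shot thresholds of \cite{LJ09}. We call $g$ \emph{admissible} if $\ln M(e^s)$ is concave in $s$. Our main result is that adding a fading slot preserves the class of IWF cost functions if and only if its gain is admissible. For admissible i.i.d.\ fading with $\E[1/g]<\infty$, the optimal scheduler is therefore IWF over the current gain and a deterministic \emph{virtual channel}. If $g$ is also continuous, it takes the form
\begin{equation}\label{eq:envelope}
b_t^{\rm opt}(\beta,g_t)=\left\langle\min_{2\le n\le t}\left\{\frac1n\beta+\frac{n-1}{n}\ln\frac{g_t}{\eta_t(n)}\right\}\right\rangle_0^{\beta},
\end{equation}
where $t\ge2$ slots and $\beta$ nats remain, $n$ is real, and the thresholds $\eta_t(n)$ depend only on the fading law. Each term is a rule of the type proposed in \cite{LJ09}, with an effective horizon $n$ in place of $t$. The term $n=t$ is Suboptimal II, and the term $n=2$ uses the one-shot threshold.

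We also show that, for every i.i.d.\ law with $\E[1/g]<\infty$, Suboptimal II never uses more expected energy than Suboptimal I. This was observed numerically in \cite{LJ09}. Keeping only the two extreme terms of \eqref{eq:envelope} gives a closed-form scheduler that is at least as good as both, and as the one-shot policy.

Section II sets up the problem, and Section III contains the characterization. Section IV describes the virtual channel. Section V ranks the suboptimal policies, Section VI treats correlated and multi-antenna channels, and Section VII concludes.

\emph{Notations:} Information is measured in nats. We write $x^+=\max(x,0)$ and $\langle x\rangle_0^\beta=\min(x^+,\beta)$. The unit mass at $\gamma$ is $\delta_\gamma$, and $|\mu|$ is the total mass of a measure $\mu$. A random variable is continuous if its law has no atoms. The slopes of a function are its difference quotients.

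\section{Problem Formulation}

We use the model of \cite{LJ09}. Slots are numbered $T,\ldots,1$, so that $t$ counts the slots that remain. The gains $g_t$ are independent copies of a positive random variable $g$ with $\E[1/g]<\infty$, unless stated otherwise. In slot $t$ the scheduler observes $g_t$ and serves $b\in[0,\beta]$ of the $\beta$ outstanding nats, at energy $(e^b-1)/g_t$. In slot $1$ it serves everything. A scheduling function is regarded as defined for all $\beta\ge0$ and $g_t>0$. We need the following constants from \cite{LJ09}:
\begin{equation}
\nu_k=\left(\E[g^{-1/k}]\right)^k,\qquad G_t=(\nu_1\cdots\nu_t)^{1/t},\qquad \omega_2=\nu_1,\qquad \omega_{t+1}=M(\omega_t).
\end{equation}

The minimum expected energy $\bar J_t(\beta)$ for $\beta$ nats and $t$ slots satisfies $\bar J_1(\beta)=\nu_1(e^\beta-1)$ and $\bar J_t=\Sop\bar J_{t-1}$, where
\begin{equation}\label{eq:dp}
(\Sop J)(\beta)=\E\left[\min_{0\le b\le\beta}\left(\frac{e^b-1}{g}+J(\beta-b)\right)\right].
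\end{equation}
The minimizer for $J=\bar J_{t-1}$ is $b_t^{\rm opt}(\beta,g)$.

To allow fractional multiplicities, we describe a list of fictitious gains by a measure.

\begin{definition}
A \emph{parallel channel} is a finite nonzero Borel measure $\mu$ on $(0,\infty)$ with bounded support. We interpret $\mu(A)$ as the bandwidth, in slots, whose gain lies in $A$. Define
\begin{equation}
c_\mu(z)=\int(z+\ln\gamma)^+\mu(d\gamma),\qquad y_\mu(\beta)=\max\{z:c_\mu(z)\le\beta\},
\end{equation}
\begin{equation}
I_\mu(\beta)=\int\left(e^{y_\mu(\beta)}-\frac1\gamma\right)^+\mu(d\gamma).
\end{equation}
\emph{IWF over $g$ and $\mu$} is the scheduling function $b(\beta,g)=(y_{\mu+\delta_g}(\beta)+\ln g)^+$.
\end{definition}

Thus $c_\mu(z)$ is the number of nats carried at water level $e^z$, and $I_\mu(\beta)$ is the energy that IWF spends on $\beta$ nats. The next lemma recognizes such cost functions by their derivatives.

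\begin{lemma}\label{lem:basic}
(a) We have $I_\mu'=e^{y_\mu}$. The function $y_\mu$ is continuous and concave. With $\gamma=e^{-y_\mu(\beta)}$, its right derivative at $\beta$ is $1/\mu([\gamma,\infty))$ and, for $\beta>0$, its left derivative is $1/\mu((\gamma,\infty))$. Conversely, a continuous concave function on $[0,\infty)$ with slopes at least $1/n>0$ equals $y_\mu$ for a unique parallel channel $\mu$, and $|\mu|\le n$.

(b) Let $J_1,J_2$ be convex and continuously differentiable on $[0,\infty)$. Then so is $\min_{0\le b\le\beta}[J_1(b)+J_2(\beta-b)]$, with derivative $\max_{0\le b\le\beta}\min\{J_1'(b),J_2'(\beta-b)\}$. If $J_1=I_\lambda$ and $J_2=I_\mu$, the minimum is $I_{\lambda+\mu}(\beta)$ and is attained only at $b=c_\lambda(y_{\lambda+\mu}(\beta))$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:basic}.
\end{IEEEproof}

For increasing, convex, continuously differentiable $J$, part (b) gives
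\begin{equation}\label{eq:maxmin}
(\Sop J)'(\beta)=\E\left[\max_{0\le b\le\beta}\min\left\{\frac{e^b}{g},J'(\beta-b)\right\}\right].
\end{equation}
The integrand is at most $J'(\beta)$, which justifies the differentiation and shows that $(\Sop J)'$ is continuous.

For $\beta>0$, the optimal scheduler transmits exactly when $g_t>1/\bar J_{t-1}'(\beta)$, and IWF over $g_t$ and $\mu$ transmits exactly when $g_t>1/I_\mu'(\beta)$. Together with part (b), this shows that the two scheduling functions coincide if and only if $\bar J_{t-1}=I_\mu$. By part (a), the issue is whether the marginal energy $\bar J_{t-1}'$ is log-concave.

\section{Optimal Scheduling}

We first examine the shortest deadline not solved in \cite{LJ09}, where the answer already depends on the fading law. We then give the general criterion and check it for standard laws.

\subsection{Optimal Scheduler for $T=3$}

Applying \eqref{eq:maxmin} to $\bar J_1=I_{\delta_{1/\nu_1}}$ gives
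\begin{equation}\label{eq:J2}
\bar J_2'(\beta)=e^\beta\E\left[\min\left(\frac1g,\nu_1\right)1_{\{|\ln(g\nu_1)|\ge\beta\}}\right]+e^{\beta/2}\E\left[\sqrt{\frac{\nu_1}{g}}\,1_{\{|\ln(g\nu_1)|<\beta\}}\right].
\end{equation}
The two terms correspond to using one slot and two slots. As $\beta$ grows, probability moves to the slower exponential, which favors log-concavity. Adding two exponentials has the opposite effect.

\begin{example}\label{ex:fail}
Let $g$ be uniform on $[1,1.01]\cup[9,9.01]$. Then $\nu_1\approx0.553$, and $|\ln(g\nu_1)|$ is below $0.7$ or above $1.5$, each with probability $1/2$. For $0.7<\beta<1.5$ both expectations in \eqref{eq:J2} are positive constants, so $\bar J_2'$ is strictly log-convex there. No parallel channel reproduces $b_3^{\rm opt}$.
\end{example}

\subsection{Optimal Scheduler for General $T$}

\begin{theorem}\label{thm:char}
Let $g$ be any positive random variable, and define $M$ and $\Sop$ by \eqref{eq:M} and \eqref{eq:dp}. The following are equivalent.
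\begin{enumerate}
\item[(a)] $g$ is admissible, that is, $m(s)=\ln M(e^s)$ is concave on $\R$.
\item[(b)] For every parallel channel $\mu$ there is a parallel channel $\tilde\mu$ with $\Sop I_\mu=I_{\tilde\mu}$.
\item[(c)] The conclusion of (b) holds for $\mu=N\delta_\gamma$, for all integers $N\ge1$ and all $\gamma>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:lc} and \ref{app:char}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $g$ be admissible with $\nu_1<\infty$. There are unique parallel channels $\mu_1,\mu_2,\ldots$ such that $\bar J_t(\beta)=I_{\mu_t}(\beta)$ for all $t$ and $\beta$. In every slot $t\ge2$, the optimal causal scheduler is IWF over $g_t$ and $\mu_{t-1}$.
\end{theorem}
\begin{IEEEproof}
Start from $\mu_1=\delta_{1/\nu_1}$ and apply Theorem \ref{thm:char}(b) repeatedly. Lemma \ref{lem:basic} gives uniqueness and the scheduler.
\end{IEEEproof}

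We call $\mu_t$ the virtual channel. The same induction applies to independent slots with different admissible laws, as long as $\E[1/g_1]<\infty$. In that setting the hypothesis is sharp. Condition (c) concerns one fading slot followed by $N$ non-fading slots, so any class of laws that contains the constants and always yields IWF costs consists of admissible laws. For a single i.i.d.\ sequence, Example \ref{ex:fail} shows that some hypothesis is needed, but we do not claim that admissibility is necessary.

\subsection{Admissible Fading Distributions}

\begin{proposition}\label{prop:adm}
Positive constants are admissible. A gain $g$ is admissible if either $g$ or $\ln g$ has a log-concave density. A product of independent admissible gains is admissible.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:adm}.
\end{IEEEproof}

This covers the truncated exponential and chi-squared laws used in \cite{LJ09}, as well as Nakagami, Weibull and lognormal fading. It covers Rician fading with $L$-branch maximal ratio combining, because the noncentral chi-squared density with at least two degrees of freedom is log-concave \cite{FR}; here $\nu_1<\infty$ when $L\ge2$. Each of these laws remains admissible under independent lognormal shadowing.

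The Rician case shows that admissibility is strictly weaker than IGFR. With Rice factor $K$ and suitable scaling, the distribution function of $g$ is an analytic function
\[
F(\gamma)\propto\gamma^L\left(1+\frac{L(K-1)}{L+1}\gamma+O(\gamma^2)\right).
\]
For $K>1$, $\ln F(e^s)$ is therefore strictly convex as $s\to-\infty$.

\section{Analysis of the Virtual Channel}

The virtual channels are computed from \eqref{eq:maxmin} and Lemma \ref{lem:basic}(a). Equation \eqref{eq:J2} gives $\mu_2$, and we have no closed form for general $t$. Several features of $\mu_t$ can nevertheless be determined exactly.

\subsection{Moments and Limits}

\begin{theorem}\label{thm:spec}
Let $g$ be admissible and continuous, with $\nu_1<\infty$.
\begin{enumerate}
\item[(a)] For every $t\ge1$,
\begin{equation}
|\mu_t|=t,\qquad \int\ln\frac1\gamma\,\mu_t(d\gamma)=\sum_{k=1}^t\ln\nu_k,\qquad \int\frac1\gamma\,\mu_t(d\gamma)=t\nu_1.
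\end{equation}
\item[(b)] The largest gain in the support of $\mu_t$ is $1/\omega_{t+1}$. It has mass exactly $1$, and $\mu_t$ has no other atom.
\item[(c)] If $\E[(\ln g)^+]<\infty$, then $\mu_t/t$ converges weakly to the law of $g$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:spec}.
\end{IEEEproof}

By (b) and uniqueness, no finite list of gains reproduces the optimal scheduler when $t\ge3$. Each known policy retains one feature of $\mu_{t-1}$. The threshold of Suboptimal I is its harmonic mean gain, that of Suboptimal II is its geometric mean gain, and the one-shot threshold is its largest gain. Ergodic waterfilling uses its limiting shape. Table \ref{tbl} collects the resulting IWF rules.\footnote{For Suboptimal II, \cite{LJ09} lists the gains $1/\nu_1,\ldots,1/\nu_{t-1}$. Its truncated formula is exactly IWF over $t-1$ copies of their geometric mean.}

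\begin{table}[h]
\centering
\caption{Schedulers as IWF over $g_t$ and a parallel channel}\label{tbl}
\begin{tabular}{|l||l|}
\hline
Suboptimal I & $t-1$ slots at the harmonic mean gain $1/\nu_1$ of $\mu_{t-1}$\\ \hline
Suboptimal II & $t-1$ slots at the geometric mean gain $1/G_{t-1}$ of $\mu_{t-1}$\\ \hline
Optimal causal & $\mu_{t-1}$: one slot at gain $1/\omega_t$, and bandwidth $t-2$ spread below it\\ \hline
\end{tabular}
\end{table}

As an example, take $1\times2$ Rayleigh fading with density $\gamma e^{-\gamma}$. Then $\nu_1=1$, $\nu_2=\pi/4$ and $\omega_3=1-e^{-1}$. Two unseen slots are equivalent to one slot of gain $1/\omega_3\approx1.58$ together with a frequency-selective slot of geometric mean gain $4\omega_3/\pi\approx0.80$.

\subsection{Channel Thresholds}

Arrange the gains of $\mu_{t-1}$ in nonincreasing order as $\gamma(j)$, $0<j<t-1$. For real $n\in(1,t]$, let
\begin{equation}
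\eta_t(n)=\exp\left(\frac1{n-1}\int_0^{n-1}\ln\gamma(j)\,dj\right)
\end{equation}
be the geometric mean gain of the best $n-1$ units of bandwidth.

\begin{corollary}
Let $g$ be admissible and continuous, with $\nu_1<\infty$. For $t\ge2$ the optimal scheduler is given by \eqref{eq:envelope}, with $\eta_t(2)=1/\omega_t$ and $\eta_t(t)=1/G_{t-1}$.
\end{corollary}
\begin{IEEEproof}
IWF serves the positive part of the root $b$ of $b+c_{\mu_{t-1}}(b-\ln g_t)=\beta$. The left side equals
\[
b+\int_0^{t-1}\left(b+\ln\frac{\gamma(j)}{g_t}\right)^+dj=\max_{1\le n\le t}\left\{nb-(n-1)\ln\frac{g_t}{\eta_t(n)}\right\},
\]
where the term $n=1$ is $b$. The root is the smallest of the roots of these increasing affine functions, which is the minimum in \eqref{eq:envelope} taken over $1\le n\le t$. By Theorem \ref{thm:spec}(b), $\eta_t(n)=1/\omega_t$ for $n\le2$. On that range the expression is affine in $1/n$, so only $n=1$ and $n=2$ matter, and $n=1$ gives the truncation at $\beta$. Theorem \ref{thm:spec}(a) gives $\eta_t(t)$.
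\end{IEEEproof}

In particular, the optimal allocation is the positive part of a jointly concave function of the backlog and the gain in dB.

\section{Suboptimal Scheduling Policies}

For $t\ge2$, the two schedulers of \cite{LJ09} are
\begin{equation}
b_t^{\rm(I)}=\left\langle\frac\beta t+\frac{t-1}t\ln(g_t\nu_1)\right\rangle_0^\beta,\qquad
b_t^{\rm(II)}=\left\langle\frac\beta t+\frac{t-1}t\ln(g_tG_{t-1})\right\rangle_0^\beta.
\end{equation}
The simulations there show that Suboptimal II transmits too early when the packet is small, and a correction is left as an open task. Formula \eqref{eq:envelope} explains the bias, since Suboptimal II keeps one term of a minimum. It also suggests keeping the other extreme term:
\begin{equation}
b_t^{\rm(III)}=\min\left\{b_t^{\rm(II)},\left\langle\frac\beta2+\frac12\ln(g_t\omega_t)\right\rangle_0^\beta\right\}.
\end{equation}
Let $\bar J_T^{\rm(I)},\bar J_T^{\rm(II)},\bar J_T^{\rm(III)}$ be the expected energies of these rules. The following comparison does not need admissibility.

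\begin{theorem}\label{thm:rank}
For every i.i.d.\ fading law with $\nu_1<\infty$, we have $b_t^{\rm opt}\le b_t^{\rm(III)}\le b_t^{\rm(II)}\le b_t^{\rm(I)}$ at every $(\beta,g_t)$. For all $B$ and $T$,
\begin{equation}
\bar J_T^{\rm(III)}(B)\le\bar J_T^{\rm(II)}(B)\le\bar J_T^{\rm(I)}(B),\qquad
\bar J_T^{\rm(III)}(B)\le\int_0^B\min\left\{\omega_{T+1}e^\beta,G_Te^{\beta/T}\right\}d\beta.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rank}.
\end{IEEEproof}

The last integral is at most $\omega_{T+1}(e^B-1)$, which is the expected energy of the best one-shot policy \cite{LJ09}.

\section{Correlated and Vector Channels}

Under a joint log-concavity assumption, the structure extends beyond independent scalar gains. Suppose the scheduler observes a random vector $Z_t$ in slot $t$, so that its history is $H_t=(Z_T,\ldots,Z_t)$. It may then divide its transmission among $L_t\ge1$ subchannels with gains $e^{\ell_{t,i}(H_t)}$, $1\le i\le L_t$.

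\begin{theorem}\label{thm:vec}
Suppose that $(Z_T,\ldots,Z_1)$ has a log-concave density, that each $\ell_{t,i}$ is real-valued and convex, and that $\E[\min_ie^{-\ell_{1,i}(H_1)}]<\infty$. For every $t\ge2$ and almost every history $H_t$, the optimal scheduler performs IWF over the current subchannels and a parallel channel that depends on $H_t$ but not on the backlog.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:vec}.
\end{IEEEproof}

One example is lognormal fading with an arbitrary nonsingular covariance across slots. Another is i.i.d.\ Rayleigh MIMO fading with more than one antenna on at least one side. There we take $Z_t$ to be the logarithms $z_1>\cdots>z_L$ of the eigenmode gains. If the antenna counts differ by $a\ge0$, their Wishart density is proportional to
\[
\prod_ie^{(a+1)z_i-e^{z_i}}\prod_{i<j}(e^{z_i}-e^{z_j})^2.
\]
This is log-concave because $\ln(e^{z_i}-e^{z_j})=z_i+\ln(1-e^{z_j-z_i})$ is concave for $z_i>z_j$.

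\section{Conclusion}

For admissible i.i.d.\ fading with $\E[1/g]<\infty$, optimal causal scheduling is inverse waterfilling against a deterministic virtual channel. Admissibility is a condition on the one-shot threshold map, and it is exactly the condition under which a fading slot preserves IWF costs. For continuous laws, the thresholds of the known simple schedulers are the harmonic mean, the geometric mean and the maximum of the virtual gains.

Two questions remain open. One is to characterize the laws for which the structure holds along the i.i.d.\ recursion alone. The other is how many fictitious gains are needed to come within a prescribed factor of the optimal energy.

\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(a) The function $c_\mu$ is convex. It vanishes up to $z=y_\mu(0)$ and then increases strictly to infinity. Its right and left derivatives are $\mu([e^{-z},\infty))$ and $\mu((e^{-z},\infty))$. Inverting it gives the claims about $y_\mu$. The energy $\int(e^z-1/\gamma)^+d\mu$ is locally Lipschitz in $z$ with derivative $e^zc_\mu'(z)$ almost everywhere, so $I_\mu'=e^{y_\mu}$.

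Conversely, let $y$ be as stated. Its inverse, extended by zero to the left of $y(0)$, is a convex function with slopes in $[0,n]$. The second derivative of this function is a nonzero measure on $[y(0),\infty)$ of mass at most $n$. Its image under $z\mapsto e^{-z}$ is the only $\mu$ with $y_\mu=y$.

(b) The minimum is convex in $\beta$, being a partial minimum of a jointly convex function. Let $\beta>0$ and let $b$ be a minimizer. There are three cases: $0<b<\beta$ and $J_1'(b)=J_2'(\beta-b)$; or $b=0$ and $J_1'(0)\ge J_2'(\beta)$; or $b=\beta$ and $J_1'(\beta)\le J_2'(0)$. In each case $b$ maximizes $\min\{J_1'(b),J_2'(\beta-b)\}$, and the maximum $W$ is the derivative of a term whose argument is positive. Varying that argument alone gives a differentiable upper bound that touches the minimum at $\beta$ with derivative $W$. By convexity, the minimum has derivative $W$. Both the minimum and $W$ are continuous in $\beta$, so the formula extends to $\beta=0$.

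Finally, $c_\lambda(z)+c_\mu(z)\le\beta$ holds if and only if $z\le\min\{y_\lambda(b),y_\mu(\beta-b)\}$ for some $b\in[0,\beta]$. Hence $W=e^{y_{\lambda+\mu}(\beta)}$, and the minimum is $I_{\lambda+\mu}$. Filling both channels to the level $W$ attains it, and strict convexity gives uniqueness.

\section{A Log-concavity Inequality}\label{app:lc}

The weight $\Psi'-\Psi''$ in the next lemma need not be log-concave, so Pr\'ekopa's theorem does not apply to the integral. The restrictions on the slopes make up for this.

\begin{lemma}\label{lem:key}
Let $\psi:\R\to\R$ be smooth, with $0<\psi'<1$ and with $\psi''$ negative and bounded. Put $\Psi=e^\psi$. Let $\chi:\R^2\to\R$ be concave and Lipschitz. Suppose that, for each $s$, the slope of $r\mapsto\chi(r,s)$ tends to $0$ as $r\to-\infty$ and to $-1$ as $r\to\infty$. Then
\[
p(s)=\int_\R e^{\chi(r,s)}\left(\Psi'(r)-\Psi''(r)\right)dr
\]
is finite, positive and log-concave.
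\end{lemma}
\begin{IEEEproof}
Put $u=\psi'$, $q=u(1-u)$ and $\rho=e^{\psi+\chi}$. The integrand is $\rho\,(q-u')$, and $q-u'$ is positive and bounded. As a function of $r$, $\ln\rho$ is concave with limiting slopes $u(-\infty)>0$ and $u(\infty)-1<0$. So $\rho$ decays exponentially in $|r|$, locally uniformly in $s$, and $0<p<\infty$.

Convolving $\chi$ with a smooth probability density of small compact support preserves the hypotheses and changes $\chi$ by a uniformly small amount. We may therefore assume that $\chi$ is smooth with bounded first and second derivatives, and differentiate under the integral.

Fix $s$. Below, primes on functions of $r$ denote $r$-derivatives, and subscripts denote partial derivatives. The function $v=-\chi_r$ is nondecreasing from $0$ to $1$. Hence $\sigma=u-v$ has $\sigma'<0$ and exactly one zero $r_0$, and $\rho'=\sigma\rho$. Define
\[
\theta(r)=\chi_s(r,s)-\chi_s(r_0,s),\qquad \zeta=\theta/\sigma.
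\]
The zero of $\sigma$ is simple, so $\zeta$ extends smoothly across $r_0$. Both $\theta$ and $\zeta$ are bounded.

Under the probability density $\rho\,(q-u')/p$, the second derivative of $\ln p$ is the variance of $\chi_s$ plus the mean of $\chi_{ss}$. The variance is at most the mean of $\theta^2$. Since $-u'\chi_{ss}\le0$, we obtain
\begin{equation}\label{eq:var}
p\,\frac{d^2\ln p}{ds^2}\le\int_\R\rho\left[(q-u')\theta^2+q\chi_{ss}\right]dr.
\end{equation}

We bound this integrand by a total derivative. The identity $(1-2u)\sigma-q=-\sigma^2-v(1-v)$ gives, for $r\ne r_0$,
\[
\left(\frac q\sigma\right)'=-u'-\frac{u'v(1-v)+q\chi_{rr}}{\sigma^2}.
\]
Differentiate $\rho q\theta\zeta=\rho\,(q/\sigma)\,\theta^2$, using $\rho'=\sigma\rho$ and $\theta'=\chi_{rs}$. The result is
\begin{equation}\label{eq:identity}
\begin{split}
(\rho q\theta\zeta)'={}&\rho\left[(q-u')\theta^2+q\chi_{ss}\right]\\
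&+\rho\,(-u')\,v(1-v)\zeta^2-\rho q\left(\chi_{rr}\zeta^2-2\chi_{rs}\zeta+\chi_{ss}\right),
\end{split}
\end{equation}
which holds at $r_0$ by continuity. The second line is nonnegative, because $u'<0$, $0\le v\le1$, and the Hessian of $\chi$ is negative semidefinite. Also $\rho q\theta\zeta\to0$ as $|r|\to\infty$. Integrating \eqref{eq:identity} shows that the right side of \eqref{eq:var} is at most zero.
\end{IEEEproof}

\begin{lemma}\label{lem:phi}
Let $g$ be admissible and put $x=-\ln g$. If $\psi:\R\to\R$ is concave with slopes in $[0,1]$, then
\[
\Phi(\beta,y)=\E\left[\exp\psi\left(\beta+\min(x,y)\right)\right]
\]
is log-concave on $\R^2$.
\end{lemma}
\begin{IEEEproof}
First let $\psi$ satisfy the hypotheses of Lemma \ref{lem:key}. For every $a\in\R$,
\begin{equation}\label{eq:rep}
\Psi(a)=\int_\R\min(1,e^{a-r})\left(\Psi'(r)-\Psi''(r)\right)dr.
\end{equation}
Indeed, the range $r<a$ contributes $\Psi(a)-\Psi'(a)$, because $\Psi$ and $\Psi'$ vanish at $-\infty$. The range $r>a$ contributes $\Psi'(a)$, because $e^{-r}\Psi'(r)$ vanishes at $+\infty$. Put $a=\beta+\min(x,y)$ and take expectations. By Tonelli's theorem, $\Phi(\beta,y)=\int e^{\chi}(\Psi'-\Psi'')\,dr$, where
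\[
\chi(r,\beta,y)=\ln\E\left[\min\left(1,e^{\beta+\min(x,y)-r}\right)\right]=\beta-r+m\left(\min(r-\beta,y)\right).
\]

The function $m$ is concave and nondecreasing, and $m(s)-s=\ln\E[\min(e^{-s}/g,1)]\to0$ as $s\to-\infty$. Its slopes therefore lie in $[0,1]$ and tend to $1$ at $-\infty$. It follows that $\chi$ is jointly concave and Lipschitz, and that its slope in $r$ tends to $0$ at $-\infty$ and equals $-1$ for $r>\beta+y$. Lemma \ref{lem:key} now applies along every line in the $(\beta,y)$ plane.

For general $\psi$, let $\kappa_\varepsilon$ be a smooth probability density supported on $[-\varepsilon,\varepsilon]$, with $0<\varepsilon<1$, and set
\[
\psi_\varepsilon(r)=(1-\varepsilon)(\psi*\kappa_\varepsilon)(r)-\varepsilon\ln(1+e^{-r}).
\]
These functions satisfy the hypotheses of Lemma \ref{lem:key} and converge pointwise to $\psi$ as $\varepsilon\to0$. The corresponding integrands in $\Phi$ are at most $\exp\psi_\varepsilon(\beta+y)$, so their expectations converge. A pointwise limit of log-concave functions is log-concave.
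\end{IEEEproof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

\emph{(a) implies (b).} Put $x=-\ln g$ and $Y(\beta)=y_{\mu+\delta_g}(\beta)$, so that $(\Sop I_\mu)'=\E[e^Y]$. Let $\psi$ be the inverse of the convex bijection $z\mapsto z+c_\mu(z)$ of $\R$. It is concave, with slopes in $[0,1]$.

The inequality $c_\mu(z)+(z-x)^+\le\beta$ holds if and only if both $z\le y_\mu(\beta)$ and $z\le\psi(\beta+x)$. Since $c_\mu(y_\mu(\beta))=\beta$, we also have $y_\mu(\beta)=\psi(\beta+y_\mu(\beta))$. Hence
\[
Y(\beta)=\psi\left(\beta+\min(x,y_\mu(\beta))\right),\qquad (\Sop I_\mu)'(\beta)=\Phi(\beta,y_\mu(\beta)).
\]
By Lemma \ref{lem:phi}, $\ln\Phi$ is concave. It is nondecreasing in its second argument, and $y_\mu$ is concave, so the continuous function $\ln(\Sop I_\mu)'$ is concave.

For each value of $g$, the function $Y(\beta)-\beta/(|\mu|+1)$ is nondecreasing by Lemma \ref{lem:basic}(a). So $\ln(\Sop I_\mu)'$ has slopes at least $1/(|\mu|+1)$. The converse part of Lemma \ref{lem:basic}(a), with $(\Sop I_\mu)(0)=0$, provides $\tilde\mu$.

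\emph{(b) implies (c).} This is immediate.

\emph{(c) implies (a).} Take $\mu=N\delta_{1/\omega}$, so that $I_\mu'(\beta)=\omega e^{\beta/N}$. The integrand of \eqref{eq:maxmin} lies between $\min(e^\beta/g,\omega)$ and $\min(e^\beta/g,\omega e^{\beta/N})$. Therefore
\[
\lim_{N\to\infty}\ln(\Sop I_\mu)'(\beta)=\beta+m(\ln\omega-\beta),\qquad\beta\ge0.
\]
By (c) and Lemma \ref{lem:basic}(a), this is a limit of concave functions. Thus $m$ is concave on $(-\infty,\ln\omega]$, and $\omega$ is arbitrary.

\section{Proof of Proposition \ref{prop:adm}}\label{app:adm}

For a constant gain, $m(s)=\min(-\ln g,s)$ is concave.

Next let $g$ have density $f$ and distribution function $F$, and suppose that $g$ or $\ln g$ has a log-concave density. Put $D(\gamma)=\int_\gamma^\infty f(z)z^{-1}dz$. Since $M'(\omega)=F(1/\omega)$,
\[
m'(s)=\frac{F(\gamma)}{F(\gamma)+\gamma D(\gamma)},\qquad\gamma=e^{-s}.
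\]
This equals $0$ where $F=0$ and $1$ where $F=1$. It suffices to show that $\gamma D/F$ is nonincreasing on the interval where $0<F<1$. There $f$ is positive and continuous, and taking a logarithmic derivative reduces the claim to
\begin{equation}\label{eq:crit}
\frac{\gamma f(\gamma)}{F(\gamma)}+\frac{f(\gamma)}{D(\gamma)}\ge1.
\end{equation}

Let $k=-\gamma(\ln f)'(\gamma)$, using the right derivative. If $k\le0$, then $f(z)\le f(\gamma)$ for $z\le\gamma$, and the first term of \eqref{eq:crit} is at least $1$. If $k>0$, then
\[
f(z)\le f(\gamma)(\gamma/z)^k\qquad\text{for all }z>0.
\]
When $\ln f(e^s)$ is concave, this is the tangent bound. When $\ln f$ is concave, it follows from the tangent bound and $z/\gamma-1\ge\ln(z/\gamma)$. Integration gives $f(\gamma)/D(\gamma)\ge k$ and, if $k<1$, also $\gamma f(\gamma)/F(\gamma)\ge1-k$. This proves \eqref{eq:crit}.

Finally let $g_a$ and $g_b$ be independent and admissible, and let $m_b$ be the function $m$ for $g_b$. The function
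\[
\psi(r)=\ln\E[\min(1,e^r/g_b)]=r+m_b(-r)
\]
is concave with slopes in $[0,1]$. Apply Lemma \ref{lem:phi} to $g_a$ and let $y\to\infty$. We find that $\E[\min(1,e^\beta/(g_ag_b))]$ is log-concave in $\beta$. This expectation is $e^\beta M(e^{-\beta})$ for the gain $g_ag_b$, which is therefore admissible.

\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}

Parts (a) and (b) hold for $\mu_1=\delta_{1/\nu_1}$. Assume them for $t-1$. Put $Y=y_{\mu_{t-1}+\delta_g}$, so that $\bar J_t=\E[I_{\mu_{t-1}+\delta_g}]$ and $\bar J_t'=\E[e^Y]$.

(a) For any parallel channel $\lambda$ with $|\lambda|=t$, the definitions give
\begin{align}
t\,y_\lambda(\beta)-\beta&=\int\min\left(y_\lambda(\beta),\ln\frac1\gamma\right)d\lambda\ \uparrow\ \int\ln\frac1\gamma\,d\lambda,\label{eq:s1}\\
t\,I_\lambda'(\beta)-I_\lambda(\beta)&=\int\min\left(e^{y_\lambda(\beta)},\frac1\gamma\right)d\lambda\ \uparrow\ \int\frac1\gamma\,d\lambda\label{eq:s2}
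\end{align}
as $\beta\to\infty$. Apply these to $\lambda=\mu_{t-1}+\delta_g$. Monotone convergence gives
\[
e^{-\beta/t}\bar J_t'(\beta)\to\E[g^{-1/t}]\,(\nu_1\cdots\nu_{t-1})^{1/t}=G_t,\qquad t\bar J_t'(\beta)-\bar J_t(\beta)\to t\nu_1.
\]
The first limit shows that $y_{\mu_t}$ has limiting slope $1/t$, so $|\mu_t|=t$. Comparing the two limits with \eqref{eq:s1} and \eqref{eq:s2} for $\lambda=\mu_t$ gives the two integrals.

(b) By \eqref{eq:maxmin}, $\bar J_t'(0)=M(\omega_t)=\omega_{t+1}$, which identifies the largest gain. The largest gain of $\mu_{t-1}+\delta_g$ has mass at least $1$, so $Y$ is $1$-Lipschitz, and one-sided derivatives of $\E[e^Y]$ may be taken inside the expectation. That mass is exactly $1$ unless $g=1/\omega_t$, an event of probability zero. Thus $y_{\mu_t}$ has right derivative $1$ at zero, and the largest gain of $\mu_t$ has mass $1$.

Now fix $\beta>0$. The function $Y$ has a corner at $\beta$ only if $e^{-Y(\beta)}$ is one of the atoms $g$ and $1/\omega_t$. The first case requires $c_{\mu_{t-1}}(-\ln g)=\beta$, and the second requires $\ln(g\omega_t)=\beta$. Each equation has one solution $g$, so both events have probability zero. Hence $y_{\mu_t}$ is differentiable at every $\beta>0$, and by Lemma \ref{lem:basic}(a) there is no other atom.

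(c) Let $c(z)=\E[(z+\ln g)^+]$. For $R>0$, let $y(R)$ solve $c(y)=R$, and let $\varphi(R)=\E[(e^{y(R)}-1/g)^+]$ be the ergodic waterfilling energy. As in Lemma \ref{lem:basic}(a), $\varphi'=e^y$. By \cite[Theorem 5]{LJ13}, $\bar J_t(Rt)/t\to\varphi(R)$ for every $R>0$.

When convex functions converge to a differentiable limit, their derivatives converge. Thus $y_{\mu_t}(Rt)\to y(R)$, and inverting these increasing functions gives $c_{\mu_t}(z)/t\to c(z)$ for every $z$. The function $c$ is differentiable because $g$ is continuous. Differentiating the convex functions $c_{\mu_t}/t$ gives $\mu_t([e^{-z},\infty))/t\to\Pr\{g\ge e^{-z}\}$.

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}

Let $U_t$ be either of the two sequences
\[
U_t^{\rm(II)}(\beta)=G_te^{\beta/t},\qquad U_t^{\rm(III)}(\beta)=\min\left\{G_te^{\beta/t},\omega_{t+1}e^\beta\right\},
\]
and put $V_t(\beta)=\int_0^\beta U_t$. In both cases $V_1=\bar J_1$. Solving $e^b/g=U_{t-1}(\beta-b)$ and truncating shows that the minimizer $b_t^U$ of $(e^b-1)/g+V_{t-1}(\beta-b)$ over $[0,\beta]$ is $b_t^{\rm(II)}$ or $b_t^{\rm(III)}$, respectively.

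For $0\le b\le\beta$ we have
\begin{align*}
\min\left\{e^b/g,\ G_{t-1}e^{(\beta-b)/(t-1)}\right\}&\le g^{-1/t}G_{t-1}^{(t-1)/t}e^{\beta/t},\\
\min\left\{e^b/g,\ \omega_te^{\beta-b}\right\}&\le e^\beta\min(1/g,\omega_t).
\end{align*}
The first line bounds a minimum by a weighted geometric mean. By \eqref{eq:maxmin}, in both cases
\begin{equation}\label{eq:super}
(\Sop V_{t-1})'\le U_t.
\end{equation}
The right side of \eqref{eq:maxmin} is monotone in $J'$, so induction gives $\bar J_t'\le U_t$. A smaller marginal cost-to-go gives a smaller minimizer in \eqref{eq:dp}, hence $b_t^{\rm opt}\le b_t^{\rm(III)}$. The other pointwise inequalities follow from the definitions and from $G_{t-1}\le\nu_1$, a consequence of Jensen's inequality.

Let $K_t$ be the expected energy of the policy $b^U$, and put $\Delta_t=V_t-K_t$. Then $\Delta_1=0$ and
\[
\Delta_t(\beta)=(V_t-\Sop V_{t-1})(\beta)+\E\left[\Delta_{t-1}\left(\beta-b_t^U(\beta,g)\right)\right].
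\]
The leftover $\beta-b_t^U$ is nondecreasing in $\beta$. By \eqref{eq:super} and induction, $\Delta_t$ is nondecreasing. Since $\Delta_t(0)=0$, we get $K_t\le V_t$, which proves the integral bound.

It also follows that
\[
\frac{e^b-1}g+K_{t-1}(\beta-b)=\left[\frac{e^b-1}g+V_{t-1}(\beta-b)\right]-\Delta_{t-1}(\beta-b)
\]
is nondecreasing in $b$ on $[b_t^U,\beta]$. By induction on $t$, any policy whose scheduling functions are pointwise at least those of $b^U$ has expected energy at least $K_t$. Apply this to $b^{\rm(I)}\ge b^{\rm(II)}$ and to $b^{\rm(II)}\ge b^{\rm(III)}$.

\section{Proof of Theorem \ref{thm:vec}}\label{app:vec}

Let $f_t$ be the density of $H_t$, which is log-concave by Pr\'ekopa's theorem. Let $w_t(b,h)$ be the water level at which the subchannels of slot $t$ alone carry $b$ nats when $H_t=h$. The hypograph of $\ln w_t$ is the convex set
\[
\Big\{(z,b,h):\ \sum_i(z+\ell_{t,i}(h))^+\le b\Big\},
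\]
so $w_t$ is log-concave. Define $Q_1=f_1w_1$ and, for $t\ge2$,
\begin{align*}
\bar Q_{t-1}(\beta,h)&=\int Q_{t-1}(\beta,(h,\xi))\,d\xi,\\
Q_t(\beta,h)&=\max_{0\le b\le\beta}\min\left\{f_t(h)w_t(b,h),\ \bar Q_{t-1}(\beta-b,h)\right\}.
\end{align*}
By the moment assumption, the log-concave function $Q_1(0,\cdot)$ has a finite positive integral, so it is at most $Ae^{-a|h|}$ for some $A,a>0$. Since $Q_1(\beta,h)\le e^\beta Q_1(0,h)$, all the functions above obey bounds of the form $A'e^{\beta-a'|h|}$. They are finite, and continuous in $\beta$ by dominated convergence. They are jointly log-concave in $(\beta,h)$, because minima, partial maxima over a convex set, and marginals preserve log-concavity.

The max-min formula of Lemma \ref{lem:basic}(b) commutes with multiplication by $f_t(h)$. So, by induction, wherever $f_t(h)>0$ the optimal conditional energy has derivative $Q_t/f_t$ for slots $t,\ldots,1$, and $\bar Q_{t-1}/f_t$ for slots $t-1,\ldots,1$.

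Put $n_t=L_1+\cdots+L_t$. The function $Q_1/f_1$ is the water level of a parallel channel of mass $n_1$. Suppose that $Q_{t-1}/f_{t-1}$ is the water level of a parallel channel of mass at most $n_{t-1}$. Then $e^{-\beta/n_{t-1}}Q_{t-1}$ is nondecreasing in $\beta$, and so is $e^{-\beta/n_{t-1}}\bar Q_{t-1}$. By Lemma \ref{lem:basic}(a), $\bar Q_{t-1}(\cdot,h)/f_t(h)$ is the water level of a parallel channel of mass at most $n_{t-1}$. By Lemma \ref{lem:basic}(b), the optimal action in slot $t$ is IWF over that channel and the current subchannels. Their sum has mass at most $n_t$ and water level $Q_t/f_t$, which completes the induction.

\end{document}
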